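# SIMULTANEOUS SHARP ESTIMATION OF DERIVATIVES AND ANTIDERIVATIVES: THE EXACT RANGE OF ORDERS

Claude

*Autonomous unpublished manuscript*

> For a periodic signal of Sobolev smoothness $\alpha$ in Gaussian white noise, we find all sets of derivatives and antiderivatives for which one estimate can be sharp minimax under integrated squared error. When the parametric rate is available, sharp means second-order minimax. A data-driven estimate is sharp for every real order in $[-\alpha-1,\alpha)$. If the Sobolev class is known, any one lower order can be added. No estimate, linear or nonlinear, is sharp for two lower orders.

*Key words and phrases.* Adaptation, antiderivatives, Dirichlet eigenvalue, filtering, second-order minimax, Sobolev classes.

## 1. Introduction.

An estimated curve is often differentiated or integrated, and one would like it to stay optimal under both operations. Efromovich (1998) proved that a single estimate of a Sobolev function attains the exact minimax constants for the function and for its derivatives. We determine how far this property extends along the whole scale of derivatives and antiderivatives.

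Suppose that we observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1,$$
where $f$ is one-periodic and $W$ is a standard Brownian motion. In the trigonometric basis $\{\varphi_j\}$ the data are $\hat\theta_j=\theta_j+n^{-1/2}\xi_j$, with independent standard normal $\xi_j$. Fix $\alpha>0$ and put
$$\omega_j=2\pi\lceil j/2\rceil,\qquad a_j=\omega_j^{2\alpha},\qquad \|\theta\|^2=\sum_{j\ge1}a_j\theta_j^2,\qquad W_2^\alpha Q=\{f:\|\theta\|^2\le Q\}.$$
For real $k<\alpha$, the loss of order $k$ of an estimate $\tilde f_n=\sum\tilde\theta_j\varphi_j$ is $\sum_{j\ge1}\omega_j^{2k}(\tilde\theta_j-\theta_j)^2$. This is the integrated squared error of the $k$th Weyl derivative. For a negative integer $k$, that derivative is the periodic, mean-zero, $|k|$-fold antiderivative of $f-\theta_0$. We leave out the constant term, which would add a negligible $n^{-1}$ to the risk when $k=0$.

For integers $0\le k<\alpha$, Tsybakov (1997) showed that the minimax risk is asymptotic to $P(\alpha,Q,k)n^{-2(\alpha-k)/(2\alpha+1)}$, where
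$$P(\alpha,Q,k)=\frac{[Q(2\alpha+1)]^{(2k+1)/(2\alpha+1)}}{2k+1}\left[\frac{\alpha-k}{\pi(\alpha+k+1)}\right]^{2(\alpha-k)/(2\alpha+1)}.\tag{1.1}$$
These are the constants that Efromovich's estimate attains simultaneously.

As a function of $k$, (1.1) has two singularities. The first, $k=-1/2$, is familiar. Below it the unbiased estimate $\tilde\theta_j=\hat\theta_j$ has risk of order $n^{-1}$, and smoothing affects only the next term. Accordingly, set $V_k=\sum_{j\ge1}\omega_j^{2k}$ for $k<-1/2$ and $V_k=0$ otherwise, and define
$$R_n(\tilde f_n,k,Q)=\sup_{f\in W_2^\alpha Q}E_f\sum_{j\ge1}\omega_j^{2k}(\tilde\theta_j-\theta_j)^2-\frac{V_k}n,\qquad R_n^*(k,Q)=\inf_{\tilde f_n}R_n(\tilde f_n,k,Q).$$
We call $\tilde f_n$ *sharp at* $(k,Q)$ if $R_n(\tilde f_n,k,Q)/R_n^*(k,Q)\to1$ as $n\to\infty$ with $k$ and $Q$ fixed. For $k\ge-1/2$ this is the usual notion. For $k<-1/2$ it is second-order minimaxity.

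We show that the second singularity, $k=-\alpha-1$, is where simultaneous sharp estimation ends. *For fixed $\alpha$, a set of pairs $(k,Q)$ admits an estimate that is sharp at all of them if and only if at most one pair has $k<-\alpha-1$.* In particular, for integer $\alpha$ and given $Q$, one estimate can be sharp for $f$, its $\alpha-1$ derivatives and its first $\alpha+2$ antiderivatives. For the next antiderivative, every such estimate eventually has a larger maximal risk than the unbiased estimate.

The closest earlier work on negative orders concerns a distribution function, the analogue of $k=-1$; see Golubev and Levit (1996) and Efromovich (2001). In finite dimension, the link between second-order minimax risk and a Dirichlet eigenvalue is due to Levit (1980, 1982) and Bickel (1981). Other positive results on adaptation to the loss are given by Schmidt-Hieber (2013), for rates in $L_p$, and by Matsuda (2022), for quadratic losses in a multivariate sequence model. To our knowledge, neither the threshold $-\alpha-1$ nor the impossibility below it has been established before.

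Section 2 treats the orders $k\ge-\alpha-1$, and Section 3 adds one lower order. Section 4 contains the main result, a lower bound for arbitrary estimates. Once $k$ is fixed, we write $w_j=\omega_j^{2k}$.

## 2. A data-driven estimate is sharp down to order $-\alpha-1$.

Let $B_m=\{(m-1)m+1,\dots,m(m+1)\}$, and put
$$d_m=2m,\qquad b_m=d_m+d_m^{3/4},\qquad S_m=n\sum_{j\in B_m}\hat\theta_j^2 .$$
Define $\hat f_n$ by $\tilde\theta_0=\hat\theta_0$ and, for $j\in B_m$,
$$\tilde\theta_j=\begin{cases}\hat\theta_j,&m\le\ln n,\\ (1-b_m/S_m)_+\hat\theta_j,&m>\ln n.\end{cases}$$

**THEOREM 2.1.** *The estimate $\hat f_n$, which does not depend on $\alpha$, $k$ or $Q$, is sharp at every $(k,Q)$ with $-\alpha-1\le k<\alpha$. Moreover,*
$$R_n^*(k,Q)\sim\begin{cases}P(\alpha,Q,k)\,n^{-2(\alpha-k)/(2\alpha+1)},&k>-\alpha-1,\ k\ne-1/2,\\[4pt] \dfrac{\ln n}{\pi(2\alpha+1)n},&k=-1/2,\\[10pt] -\dfrac1Q\left[\dfrac{\ln n}{\pi(2\alpha+1)n}\right]^2,&k=-\alpha-1.\end{cases}\tag{2.1}$$

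The blocks are those of Efromovich (1998), whose method goes back to Efromovich and Pinsker (1984). The rule within a block is the penalized Stein rule of Cavalier and Tsybakov (2001). We leave the first blocks untouched, since for $k<-1/2$ an added risk of order $n^{-1}$ there would exceed the entire second-order gain. The proof compares $\hat f_n$ with the filter of Pinsker (1980).

**PROOF OF THEOREM 2.1.** We begin with two Bayes relations that are used throughout. Let $F$ be a compactly supported Lipschitz function on $\mathbb R^N$ with $\int F^2=1$. Give $(\theta_1,\dots,\theta_N)$ the density $F^2$ and set the other coefficients to zero. Write
$$I_j(F)=4\int(\partial_jF)^2,\qquad g_j=n(\tilde\theta_j-\hat\theta_j),\qquad e_j(\theta)=n^2\big[E_\theta(\tilde\theta_j-\theta_j)^2-n^{-1}\big].$$
For $j\le N$ and any estimate with finite Bayes risk,
$$E(\tilde\theta_j-\theta_j)^2\ge\frac1{n+I_j(F)},\tag{2.2}$$
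$$\int e_jF^2=E\left(g_j-2\partial_jF/F\right)^2-I_j(F).\tag{2.3}$$
Indeed, $\ell=2\partial_jF/F+n(\hat\theta_j-\theta_j)$ is the logarithmic derivative in $\theta_j$ of the joint density. We have $E\ell^2=n+I_j(F)$, and integration by parts in $\theta_j$ gives $E(\tilde\theta_j-\theta_j)\ell=1$. The Cauchy–Schwarz inequality gives (2.2), which is the van Trees inequality [see Gill and Levit (1995)]. Expanding $E[n(\tilde\theta_j-\theta_j)-\ell]^2$ gives (2.3).

Put $\beta=\alpha-k$ and $h_j=\min\{1,(\omega_j/\Omega)^\beta\}$, where $\Omega$ solves $n^{-1}\sum a_j(h_j^{-1}-1)=Q$. Let
$$L_n=n^{-1}\sum w_j(1-h_j)-V_k/n .$$
Thus $L_n=-n^{-1}\sum w_jh_j$ when $k<-1/2$. Since $w_jh_j^2\le\Omega^{-2\beta}a_j$, with equality if $h_j<1$,
$$Q\Omega^{-2\beta}=n^{-1}\sum w_jh_j(1-h_j)\le|L_n|.\tag{2.4}$$
Comparison of the sums with integrals against $d\omega/\pi$ gives
$$\Omega^{2\alpha+1}\sim\begin{cases}\pi nQ(\alpha+k+1)(2\alpha+1)/\beta,&k>-\alpha-1,\\ \pi nQ/\ln\Omega,&k=-\alpha-1.\end{cases}\tag{2.5}$$
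The same comparison shows that, in the three cases of (2.1), $\pi nL_n$ is asymptotic to
$$\frac{\beta\,\Omega^{2k+1}}{(2k+1)(\alpha+k+1)},\qquad \ln\Omega,\qquad-\Omega^{-2\alpha-1}\ln\Omega,$$
respectively. Hence $L_n$ is asymptotic to the right side of (2.1).

*Lower bound.* Fix $0<\varepsilon<1/3$. On the coordinates with $h_j<1$, let $G^2$ be the density of independent centered normal variables with variances $\tau_j^2=(1-2\varepsilon)n^{-1}(h_j^{-1}-1)$. By (2.5),
$$\max_j a_j\tau_j^2\le n^{-1}\Omega^\beta\max_{\omega_j<\Omega}\omega_j^{\alpha+k}\to0 .$$
Under $G^2$, therefore, $\|\theta\|^2/Q$ has mean $1-2\varepsilon$ and variance tending to zero.

Let $\chi$ equal $1$ on $[0,1-\varepsilon]$, vanish on $[1,\infty)$ and be linear in between. Take $F=Z^{-1/2}G\chi(\|\theta\|^2/Q)$, where the normalizing constant $Z$ tends to $1$. This prior is supported on $W_2^\alpha Q$. For large $n$ and all coordinates with $h_j<1$,
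$$I_j(F)\le\frac1{Z\tau_j^2}\Big(1+\frac{4a_j\tau_j^2}{\varepsilon Q}\Big)^2\le\frac{\gamma nh_j}{1-h_j},\qquad\gamma=\frac1{1-3\varepsilon}.$$
By (2.2), $nE(\tilde\theta_j-\theta_j)^2\ge\max\{(1-h_j)/\gamma,\,1-\gamma h_j\}$. This also holds trivially when $h_j=1$. Summing with weights $w_j$ and letting $\varepsilon\to0$ gives $R_n^*(k,Q)\ge L_n-o(|L_n|)$.

*Upper bound.* Consider a block with $m>\ln n$, and omit the index $m$. Put $\mu=n^{1/2}(\theta_j)_{j\in B}$. Apply the unbiased risk formula of Stein (1981), bounding its integrand separately on $\{S>b\}$ and $\{S\le b\}$. This gives
$$\sum_Bw_j\big[1-nE(\tilde\theta_j-\theta_j)^2\big]\ge\Big(2\sum_Bw_j-(b+4)\max_Bw_j\Big)E\min(1,b/S).$$
Within the block, $w_j$ and $h_j$ vary by factors $1+O(1/m)$. The first factor on the right is therefore $(1+o(1))\,d\,w_{j_0}$, where $j_0=\min B$. Also $ES=d+|\mu|^2$ and $\operatorname{Var}S=2d+4|\mu|^2$. By Jensen's inequality, uniformly in $\mu$,
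$$E\min(1,b/S)\ge\frac b{b+|\mu|^2+(\operatorname{Var}S)^{1/2}}\ge(1-o(1))\frac d{d+|\mu|^2}.$$
Finally, $d^2/(d+|\mu|^2)\ge d(2h-h^2)-h^2|\mu|^2$ for every $h$, and we take $h=h_{j_0}$. Uniformly in $\theta$ and $m>\ln n$, we obtain
$$\begin{aligned}&\sum_{B_m}w_j\big[n^{-1}-E(\tilde\theta_j-\theta_j)^2\big]\\&\qquad\ge\max\Big\{0,\ \frac{1-o(1)}n\sum_{B_m}w_j(2h_j-h_j^2)-\Omega^{-2\beta}\sum_{B_m}a_j\theta_j^2\Big\}.\end{aligned}\tag{2.6}$$
The argument shows that the left side is nonnegative for large $n$ for every fixed real $k$.

Suppose that $k<-1/2$. The $O(\ln^2n)$ untouched coordinates contribute $n^{-1}\Omega^{-\beta}\sum\omega_j^{\alpha+k}$ to $|L_n|$. This is $o(|L_n|)$, because $\alpha+k\ge-1$ and $\ln\ln n=o(\ln\Omega)$. Summing (2.6) and using (2.4) gives $R_n(\hat f_n,k,Q)\le L_n+o(|L_n|)$.

Suppose that $k\ge-1/2$, and fix $K>1$. The untouched coordinates have risk $o(L_n)$, and $n^{-1}\sum_{\omega_j\le2K\Omega}w_j=O(L_n)$. By (2.4) and (2.6), the blocks whose first frequency is at most $K\Omega$ have total risk at most
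$$n^{-1}\sum w_j(1-h_j)^2+Q\Omega^{-2\beta}+o(L_n)=L_n+o(L_n).$$
In any other block, $\tilde\mu=n^{1/2}(\tilde\theta_j)_{j\in B}$ satisfies $|\tilde\mu|^2=(S-b)_+^2/S$. If $|\mu|^2\ge d$, then $E|\tilde\mu|^2\le ES\le2|\mu|^2$. Otherwise, for every $p$,
$$E|\tilde\mu|^2\le\frac3d\big[E(|\xi|^2-b)_+^2+4|\mu|^2+|\mu|^4\big]\le C_pd^{-p}+15|\mu|^2 .$$
Here we used $b-d=d^{3/4}$ and the moment bounds $E\big||\xi|^2-d\big|^q\le C_qd^{q/2}$. Taking $p$ large, the total risk of these blocks is at most
$$CQ(K\Omega)^{-2\beta}+O(n^{-1})\le CK^{-2\beta}L_n+o(L_n).$$
Letting $K\to\infty$ completes the proof. □

## 3. One lower order can be added.

Let $k<-\alpha-1$ and put $c_j=w_ja_j/Q$. The restriction on $k$ says exactly that
$$\sigma=\sum_{j\ge1}c_j^{1/2}<\infty .$$
Let $\mathcal E_N=\{\theta\in\mathbb R^N:\|\theta\|^2<Q\}$ and
$$\Lambda_N=\min\Big\{\sum_{j\le N}w_jI_j(F):\ F\in H_0^1(\mathcal E_N),\ \int F^2=1\Big\}.$$
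This is the principal Dirichlet eigenvalue of $-4\sum w_j\partial_j^2$ on $\mathcal E_N$. By scaling, it is inversely proportional to $Q$.

We use the following standard facts [Evans (2010), Sections 6.3–6.5]. The minimizer $\psi_N$ is unique up to sign and can be taken positive. It is smooth up to the boundary, where its normal derivative does not vanish. We extend $\psi_N$ by zero and denote by $\Pi_N$ the prior with density $\psi_N^2$.

For $M<N$ write $\theta=(x,z)$, where $x$ consists of the first $M$ coordinates. The section of $\mathcal E_N$ at $z$ is $(1-\|z\|^2/Q)^{1/2}\mathcal E_M$. Its principal eigenvalue is $\Lambda_M/(1-\|z\|^2/Q)\ge\Lambda_M(1+\|z\|^2/Q)$. Integrating over $z$, we get
$$\Lambda_N-\Lambda_M\ge\frac{\Lambda_M}Q\int\|z\|^2d\Pi_N+\sum_{M<j\le N}w_jI_j(\psi_N).\tag{3.1}$$
In particular, $\Lambda_N$ increases with $N$.

The ellipsoid contains the box $|\theta_j|<t_j$, where $t_j^2=Qc_j^{1/2}/(\sigma a_j)$. A normalized product of cosines on this box has $I_j=\pi^2/t_j^2$, so $\Lambda_N\le\pi^2\sigma^2$. Hence
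$$\Lambda=\Lambda(k,Q)=\lim_{N\to\infty}\Lambda_N$$
is finite and positive.

**THEOREM 3.1.** *Let $\alpha$, $Q$ and $k<-\alpha-1$ be given. Then $R_n^*(k,Q)\sim-\Lambda(k,Q)n^{-2}$. There is an estimate that is sharp at $(k,Q)$ and also at every $(r,Q')$ with $-\alpha-1\le r<\alpha$ and $Q'>0$.*

The gain now comes from the lowest frequencies. We apply the Levit–Bickel correction to a slowly growing number of the coefficients that $\hat f_n$ leaves untouched.

**PROOF.** By (2.2), the risk of any estimate is at least $\sum_{j\le N}w_j/n-\Lambda_N/n^2$ under $\Pi_N$. Letting $N\to\infty$ gives $R_n^*(k,Q)\ge-\Lambda n^{-2}$ for every $n$.

For fixed $N$, let $\psi$ be the principal eigenfunction with $Q(1+1/N)$ in place of $Q$. Choose a smooth, compactly supported vector field $g$ on $\mathbb R^N$ that equals $2\nabla\ln\psi$ near the closure of $\mathcal E_N$. Put $q_j=2\partial_jg_j+g_j^2$. On that closure,
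$$\sum_{j\le N}w_jq_j=4\sum_{j\le N}w_j\,\partial_j^2\psi/\psi=-\frac{\Lambda_N}{1+1/N}.$$
Replace the first $N$ coefficients of $\hat f_n$ by $\hat\theta_j+n^{-1}g_j(\hat\theta_1,\dots,\hat\theta_N)$. Stein's formula gives $e_j(\theta)=E_\theta q_j(\hat\theta_1,\dots,\hat\theta_N)$, which converges to $q_j(\theta)$ uniformly as $n\to\infty$. We may therefore let $N=N_n\to\infty$ so slowly that, for large $n$,
$$N\le\ln n,\qquad\sup_\theta\Big|\sum_{j\le N}w_j(e_j-q_j)\Big|\le\frac1N,\qquad\sum_{j\le N}a_j\sup|q_j|\le\ln n.\tag{3.2}$$

The other untouched coordinates have $e_j=0$, and each shrunken block has $\sum w_je_j\le0$ for large $n$ by the sentence after (2.6). Thus the new estimate satisfies $n^2R_n\le-\Lambda+o(1)$ at $(k,Q)$.

At an order $r\in[-\alpha-1,\alpha)$, the replacement changes the risk by at most $n^{-2}\ln n$. By (2.1), this is $o(|R_n^*(r,Q')|)$. □

**REMARK 3.1.** Below $-\alpha-1$, linear estimates are not sharp even for one order. Under independent symmetric signs $\theta_j=\pm t_j$, as in (3.4) of Efromovich (1998), a linear estimate has risk at least $\sum w_j/(n+t_j^{-2})$. It therefore has $R_n\ge-\sigma^2n^{-2}$.

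On the other hand, let $y$ be the $\Pi_N$-mean of $\sum_{j\ge2}a_j\theta_j^2/Q$. The Wirtinger and Jensen inequalities give $w_1I_1(\psi_N)\ge\pi^2c_1/(1-y)$. The bound $I_j\ge1/E\theta_j^2$ and the Cauchy–Schwarz inequality give $\sum_{j=2}^Nw_jI_j(\psi_N)\ge(\sum_{j=2}^Nc_j^{1/2})^2/y$. Minimizing the sum over $y$ and letting $N\to\infty$, we get
$$\Lambda\ge[\sigma+(\pi-1)c_1^{1/2}]^2>\sigma^2 .$$

## 4. No estimate is sharp for two lower orders.

Efromovich (1998) showed that linear estimates cannot be sharp for two derivatives and that nonlinear estimates overcome this limitation. Below $-\alpha-1$ the limitation applies to all estimates.

**THEOREM 4.1.** *Let $k<-\alpha-1$, and let $\tilde f_n$ be any estimate that is sharp at $(k,Q)$.*

(i) *If $r<k$ and $Q'\ge Q$, then $n^2R_n(\tilde f_n,r,Q')\to+\infty$.*

(ii) *If $r\le k$ and $0<Q'<Q$, then $\liminf_n n^2R_n(\tilde f_n,r,Q')>-\Lambda(r,Q')$.*

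*In both cases $\tilde f_n$ is not sharp at $(r,Q')$.*

Any two distinct pairs with orders below $-\alpha-1$ can be labeled so that (i) or (ii) applies. Together with Theorems 2.1 and 3.1, this gives the classification announced in the Introduction.

**COROLLARY 4.1.** *Fix $\alpha>0$, and let $\mathcal K$ be any set of pairs $(k,Q)$ with $k<\alpha$ and $Q>0$. An estimate that is sharp at every member of $\mathcal K$ exists if and only if at most one member has $k<-\alpha-1$. In particular, sharp adaptation to $Q$ at order $k$ is possible if and only if $k\ge-\alpha-1$.*

The idea of (i) is that a sharp estimate has nearly constant risk under $\Pi_N$. When $\theta_1$ almost exhausts the Sobolev constraint, the other coefficients are very small, and the estimate gains a large amount on them. Since its risk is nearly constant, it must lose a comparable amount at the first frequency. A loss of lower order gives relatively less weight to the gains, so the two no longer cancel.

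The difficulty is that $N$ must tend to infinity, and the relevant region might then lose all its prior mass. The following lemma excludes this. It is a logarithmic gradient estimate in the spirit of Cheng and Yau (1975), with constants that do not depend on the dimension. Write
$$s_j=2\partial_j\psi_N/\psi_N,\qquad H(z)^2=\int\psi_N(x,z)^2\,dx .$$

**LEMMA 4.1.** *For each $i$ there is a constant $D_i$, independent of $N\ge i$, such that*
$$|s_i(\theta)|\le D_i(1-\|\theta\|^2/Q)^{-2}\quad\text{on }\mathcal E_N.\tag{4.1}$$
*For each $M$ and $Q'<Q$ there is $\kappa>0$, independent of $N>M$, such that*
$$\psi_N(x,z)^2\ge\kappa H(z)^2\quad\text{whenever }\|x\|^2+\|z\|^2\le Q'.\tag{4.2}$$

**PROOF.** In the coordinates $u_j=(a_j/Q)^{1/2}\theta_j$, the ellipsoid is the unit ball. The function $\psi=\psi_N$ satisfies $-4\mathcal L\psi=\Lambda_N\psi$, where $\mathcal L=\sum c_j\partial_j^2$. Put $\rho=1-|u|^2$ and $T=\sum_{j\ge1}c_j<\infty$.

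We first check that
$$u_j\,\partial_j\psi\le0\quad\text{for all }j.\tag{4.3}$$
By uniqueness, $\psi$ is even in $u_j$. On the half-ball $u_j>0$, the function $\partial_j\psi$ solves the eigenvalue equation and has nonpositive boundary values. If its positive part were nonzero, testing the equation against that part would show that it has Rayleigh quotient $\Lambda_N$. Extended by zero, it would be a principal eigenfunction vanishing on half of the ball, which is impossible.

Now let $U=\ln\psi$ and $\zeta=-\partial_iU$. Differentiating $\mathcal LU+\sum c_j(\partial_jU)^2=-\Lambda_N/4$ gives
$$\mathcal L\zeta+2\sum c_j\,\partial_jU\,\partial_j\zeta=0 .$$
On the half-ball $u_i\ge0$ we compare $\zeta$ with
$$\Gamma=C_0(1+u_i)\rho^{-2},\qquad C_0=32T/c_i .$$
On $u_i=0$ we have $\zeta=0<\Gamma$. For fixed $N$, the boundary behavior of $\psi$ gives $\zeta=O(\rho^{-1})$, so $\zeta-\Gamma\to-\infty$ at the sphere.

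If $\zeta>\Gamma$ somewhere, then $\zeta-\Gamma$ has a positive interior maximum. At that point $\nabla\zeta=\nabla\Gamma$ and $\mathcal L\zeta\le\mathcal L\Gamma$, whence
$$0\le\mathcal L\Gamma+2\sum c_j\,\partial_jU\,\partial_j\Gamma.\tag{4.4}$$
The first term satisfies
$$\mathcal L\Gamma=C_0(1+u_i)\Big[4\rho^{-3}\sum c_j+24\rho^{-4}\sum c_ju_j^2\Big]+8C_0c_iu_i\rho^{-3}\le64C_0T\rho^{-4}.$$
For the second, $\partial_j\Gamma=4C_0(1+u_i)u_j\rho^{-3}+C_0\rho^{-2}1\{j=i\}$. By (4.3) and $\zeta>\Gamma$,
$$2\sum c_j\,\partial_jU\,\partial_j\Gamma\le-2c_iC_0\zeta\rho^{-2}<-2c_iC_0^2\rho^{-4}=-64C_0T\rho^{-4}.$$
This contradicts (4.4). By (4.3) and symmetry, $|\partial_iU|\le2C_0\rho^{-2}$ on the whole ball, which is (4.1).

Return to the coordinates $\theta$. Integrating (4.1) along the segment from $(0,z)$ to $(x,z)$ gives $\psi_N(x,z)^2\ge\kappa'\psi_N(0,z)^2$ in the region (4.2), with $\kappa'>0$ independent of $N$. By (4.3), $H(z)^2\le\operatorname{vol}(\mathcal E_M)\,\psi_N(0,z)^2$. This proves (4.2). □

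**PROOF OF THEOREM 4.1.** Choose $N=N_n\to\infty$ with $n\sum_{j>N}w_j\to0$, and write $\Pi=\Pi_N$. Since $e_j\ge-n$, sharpness and Theorem 3.1 give numbers $0\le\eta_n\to0$ such that
$$e(\theta):=\sum_{j\le N}w_je_j(\theta)\le-\Lambda+\eta_n\quad\text{on }\mathcal E_N.\tag{4.5}$$
By (2.3) and $\Lambda_N\le\Lambda$,
$$\int e\,d\Pi\ge-\Lambda,\qquad\sum_{j\le N}w_jE_\Pi(g_j-s_j)^2\le\eta_n.\tag{4.6}$$

Normalize the weights of order $r$ by setting $v_j=\omega_1^{2(k-r)}\omega_j^{2r}$. Then $v_1=w_1$ and $v_j\le w_j$ for all $j$. Consequently,
$$\omega_1^{2(k-r)}n^2R_n(\tilde f_n,r,Q')\ge\sup_{\theta\in\mathbb R^N,\ \|\theta\|^2\le Q'}\ \sum_{j\le N}v_je_j(\theta)-o(1).\tag{4.7}$$

*Proof of* (i). Fix $0<\delta<1$ and let $A=\{a_1\theta_1^2>(1-\delta)Q\}$. By (3.1) and Markov's inequality, there is $M$ such that $\Pi_N(\|z\|^2\le\delta Q/4)\ge1/2$ for all $N>M$. The set
$$\{x\in\mathbb R^M:\ a_1x_1^2>(1-\delta)Q,\ \|x\|^2\le(1-\delta/2)Q\}$$
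has positive volume. Applying (4.2) with the radius $(1-\delta/4)Q$, we conclude that
$$\liminf_n\Pi(A)>0.\tag{4.8}$$

Using (4.5) outside $A$ and the first part of (4.6), we have
$$\int_Ae\,d\Pi\ge-\Lambda\Pi(A)-\eta_n .$$
The event $A$ depends only on $\theta_1$. For $j\ge2$, its indicator can therefore be inserted in the proof of (2.3), which gives
$$\int_Ae_j\,d\Pi=E_\Pi[(g_j-s_j)^2;A]-E_\Pi[s_j^2;A].$$
Multiply these identities by $w_j-v_j\in[0,w_j]$ and subtract their sum from the preceding inequality. Since $v_1=w_1$, (4.6) yields
$$\int_A\sum_{j\le N}v_je_j\,d\Pi\ge-\Lambda\Pi(A)-2\eta_n+(w_3-v_3)E_\Pi[s_3^2;A].\tag{4.9}$$

Integration by parts gives $E_\Pi[\theta_3s_3\mid A]=-1$, and $\theta_3^2\le\delta Q/a_3$ on $A\cap\mathcal E_N$. Hence $E_\Pi[s_3^2\mid A]\ge a_3/(\delta Q)$. Divide (4.9) by $\Pi(A)$ and use (4.7) and (4.8):
$$\liminf_n\ \omega_1^{2(k-r)}n^2R_n(\tilde f_n,r,Q')\ge-\Lambda+\frac{(w_3-v_3)a_3}{\delta Q}.$$
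Here $w_3>v_3$ because $r<k$. Letting $\delta\to0$ proves (i).

*Proof of* (ii). By (4.1), $|s_1|\le D$ on $\{\|\theta\|^2\le Q'\}$, with $D$ independent of $N$. Chords of this set in the first coordinate direction have length at most $l=2(Q'/a_1)^{1/2}$.

Let $F$ be a Lipschitz function supported in this set, with $\int F^2=1$. It vanishes at the ends of each chord, so Gronwall's inequality gives
$$|F|\le\tfrac12e^{Dl/2}\int|2\partial_1F-s_1F|\,d\theta_1$$
along the chord. Squaring and integrating, we obtain
$$\int(2\partial_1F-s_1F)^2\ge\gamma_0:=4l^{-2}e^{-Dl}.\tag{4.10}$$
Thus the first score of any such prior stays a fixed distance from $s_1$. We now construct one that is nearly least favorable for $(r,Q')$ and is dominated by a constant multiple of $\Pi$.

Put $\Lambda'=\omega_1^{2(k-r)}\Lambda(r,Q')$, and choose $0<\delta<1$ with $\Lambda'/(1-\delta)\le\Lambda'+w_1\gamma_0/4$. Let $\phi(x)$ be the normalized principal eigenfunction in dimension $M$ for the pair $(r,(1-\delta)Q')$. Set
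$$F(x,z)=Z^{-1/2}\phi(x)\chi(z)H(z),\qquad\chi(z)=\Big(1-\frac{\|z\|^2}{\delta Q'}\Big)_+,\qquad Z=\int\chi^2H^2 .$$
Then $F$ is Lipschitz, is supported in $\{\|\theta\|^2\le Q'\}$ and satisfies $\sum_{j\le M}v_jI_j(F)\le\Lambda'/(1-\delta)$.

By (3.1), $Z\to1$ as $M\to\infty$, uniformly in $N>M$. Since $w_ja_j$ is nonincreasing,
$$\sum_{M<j\le N}w_j(\partial_j\chi)^2\le\frac{4w_{M+1}a_{M+1}}{\delta Q'}.$$
Since $(\partial_jH)^2\le\int(\partial_j\psi_N)^2dx$, (3.1) also gives
$$4\sum_{M<j\le N}w_j\int(\partial_jH)^2\le\Lambda-\Lambda_M .$$
Both right sides tend to zero as $M\to\infty$. As $v_j\le w_j$, we can fix $M$ so that, for all $N>M$, we have $Z\ge1/2$ and
$$\sum_{j\le N}v_jI_j(F)\le\Lambda'+w_1\gamma_0/2.\tag{4.11}$$

The function $\phi$ is bounded, so (4.2) gives $F^2\le C\psi_N^2$ with $C$ independent of $N$. By (4.6), $E(g_1-s_1)^2\to0$ under the prior $F^2$. Then (4.10) and the triangle inequality give
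$$E(g_1-2\partial_1F/F)^2\ge\gamma_0-o(1).$$
Applying (2.3) and (4.11), we arrive at
$$\int\sum_{j\le N}v_je_jF^2\ge-\Lambda'+w_1\gamma_0/2-o(1).$$
Together with (4.7), this proves (ii). □

**REMARK 4.1.** No rate of divergence can be asserted in (i). The last $\ln n$ in (3.2) may be replaced by any smaller sequence $A_n\to\infty$. The resulting estimate is still sharp at $(k,Q)$, and for each $r<k$ and $Q'$ it satisfies $n^2R_n(\tilde f_n,r,Q')\le A_n$ for all large $n$.

## REFERENCES

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

CAVALIER, L. and TSYBAKOV, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

CHENG, S. Y. and YAU, S. T. (1975). Differential equations on Riemannian manifolds and their geometric applications. *Comm. Pure Appl. Math.* **28** 333–354.

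EFROMOVICH, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.* **26** 273–278.

EFROMOVICH, S. (2001). Second order efficient estimating a smooth distribution function and its applications. *Methodol. Comput. Appl. Probab.* **3** 179–198.

EFROMOVICH, S. and PINSKER, M. S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **11** 1434–1440.

EVANS, L. C. (2010). *Partial Differential Equations*, 2nd ed. Amer. Math. Soc., Providence, RI.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. and LEVIT, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5** 1–31.

LEVIT, B. Y. (1980). On the second order asymptotically minimax estimates. *Teor. Veroyatnost. i Primenen.* **25** 561–576.

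LEVIT, B. Y. (1982). Minimax estimation and positive solutions of elliptic equations. *Theory Probab. Appl.* **27** 563–586.

MATSUDA, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

SCHMIDT-HIEBER, J. (2013). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TSYBAKOV, A. B. (1997). Asymptotically efficient nonparametric estimation in $L_2$ with general loss. *Problems Inform. Transmission* **33**.
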